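\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cycle}{\mathrm{Cycle}}
\newcommand{\Trunc}{\mathrm{Trunc}}

\begin{document}

\title{\textbf{A Trust-Region Method with Expander Sub-samples and Near-Optimal Deterministic Complexity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We propose a deterministic sub-sampled trust-region method for minimizing an average of $d$ nonconvex functions. The samples are read cyclically from Ramanujan graphs, an iteration costs $\cO(d)$ component evaluations, and no problem constant has to be known. Under weaker assumptions than theirs, the method retains the first-order bound $\cO(\varepsilon_g^{-2})$ of Gon\c calves and Grapiglia and reduces their second-order bound $\cO(\max\{\varepsilon_g^{-2}\varepsilon_H^{-1},\varepsilon_H^{-3}\})$ to the full-sample rate $\cO(\varepsilon_g^{-3/2}+\varepsilon_H^{-3})$. Our main result goes below the full-sample rates. It involves a Hilbert-space measure $\Gamma$ of the dissimilarity of the components, which is always finite and is bounded independently of $d$ for smooth data-fitting problems on bounded sets. For bounded $\Gamma$, the method takes $\cO(\varepsilon_g^{-4/3}+d^{-1/2}\varepsilon_g^{-2})$ iterations in the first-order case and
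\[
\cO\big(\varepsilon_g^{-6/5}+d^{-1/4}\varepsilon_g^{-3/2}\big)+\widetilde{\cO}\big(\varepsilon_H^{-3/2}+d^{-1}\varepsilon_H^{-3}\big)
\]
iterations in the second-order case. We prove that the resulting evaluation counts are optimal among all deterministic algorithms, up to a constant in the $\varepsilon_g$ terms and up to a power of $\log d$ in the $\varepsilon_H$ terms.
\end{abstract}

\section{Introduction}\label{sec:1}

\noindent\textbf{Motivation and Contributions.} This paper concerns deterministic methods for the problem
\begin{equation}\label{prob}
\min_{x\in\R^n} f(x):=\frac1d\sum_{i=1}^d f_i(x),
\end{equation}
where $d\ge2$ and the components $f_i$ are smooth and need not be convex. In data fitting, $f_i$ is the loss on one observation and $d$ is large, so cost is measured in evaluations of single components. One seeks a point $\bar x$ that satisfies the first, or both, of the conditions
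\begin{equation}\label{goal}
\|\nabla f(\bar x)\|\le\varepsilon_g,\qquad \lambda_{\min}(\nabla^2f(\bar x))\ge-\varepsilon_H.
\end{equation}

Gon\c calves and Grapiglia \cite{GG} introduced sub-sampled trust-region methods with deterministic guarantees. Their methods achieve the first condition in $\cO(\varepsilon_g^{-2})$ iterations and both conditions in $\cO(\max\{\varepsilon_g^{-2}\varepsilon_H^{-1},\varepsilon_H^{-3}\})$ iterations. Every iteration evaluates $f$ exactly, and so involves all $d$ components. These bounds show no worst-case gain from subsampling. With full samples, the gradient method takes $\cO(\varepsilon_g^{-2})$ iterations, while cubic regularization and certain trust-region methods take $\cO(\varepsilon_g^{-3/2}+\varepsilon_H^{-3})$ iterations \cite{NP,CGT,CRS}.

Emmenegger, Kyng and Zehmakan \cite{EKZ} proved that no such gain is possible in terms of Lipschitz constants alone: if the $p$th derivatives of the components are Lipschitz continuous, a deterministic method needs $\Omega(d\,\varepsilon_g^{-(p+1)/p})$ evaluations in the worst case. The corresponding randomized complexity is $\Theta(d+d^{1-1/(2p)}\varepsilon_g^{-(p+1)/p})$ \cite{SPIDER,ZG,PTJ,Wu}. A better deterministic bound must therefore depend on how the components are related to each other.

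We describe this relation by a constant $\Gamma$, defined in Section~\ref{sec:2}. Roughly, it is the size of vectors $v_1,\dots,v_d$ in a Hilbert space such that the Lipschitz constant of $\sum_iw_i\nabla^pf_i$ is at most $\|\sum_iw_iv_i\|$. One can always take $\Gamma$ to be $\sqrt d$ times the largest Lipschitz constant of a component. On bounded sets, $\Gamma$ is independent of $d$ whenever the loss is smooth enough in the data, and for problems such as phase retrieval it is also independent of $n$. Our method knows neither $\Gamma$ nor the vectors $v_i$. It uses derivatives up to order $p\in\{1,2\}$ and makes at most $52d$ component evaluations per iteration. We prove the following.
\begin{itemize}
\item Under assumptions weaker than those of \cite{GG}, the number of iterations is $\cO(\varepsilon_g^{-2})$ for $p=1$ and $\cO(\varepsilon_g^{-3/2}+\varepsilon_H^{-3})$ for $p=2$. These are the known full-sample rates.
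\item For bounded $\Gamma$, the same method takes
\begin{align}
&\cO\big(\varepsilon_g^{-4/3}+d^{-1/2}\varepsilon_g^{-2}\big)&&\text{iterations if }p=1,\label{intro1}\\
&\cO\big(\varepsilon_g^{-6/5}+d^{-1/4}\varepsilon_g^{-3/2}\big)+\widetilde\cO\big(\varepsilon_H^{-3/2}+d^{-1}\varepsilon_H^{-3}\big)&&\text{iterations if }p=2\label{intro2}
\end{align}
(Theorem~\ref{thm:main}). This improves the full-sample rates by polynomial factors. For small $\varepsilon_g$, the cost of a first-order point becomes $\cO(d^{1-1/(2p)}\varepsilon_g^{-(p+1)/p})$, which is the randomized rate with $\Gamma$ in place of the Lipschitz constant.
\item Every term in \eqref{intro1} and \eqref{intro2}, multiplied by $d$, is a lower bound on the number of derivative evaluations of any deterministic algorithm, even if function values are not charged (Theorem~\ref{thm:lower}). The only gap is the power of $\log d$ hidden in $\widetilde\cO$.
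\end{itemize}

Several ingredients come from earlier work. The trial step is computed by a multilevel recursion with Taylor-corrected models, as in \cite{GST,CGRV}. Hierarchies of random samples were used in this way in \cite{ZXG,MPR}. Bounds in terms of the smoothness of a difference $f-f_i$ appear in \cite{SSZ,CDJ}. Our count of iterations adapts the analysis of probabilistic models \cite{BSV,CS}, and an exact test of a whole sub-sampled epoch is used in \cite{Wu}. Expanders are a standard substitute for random samples \cite{HLW}, and they have been used to approximate sums of gradients in distributed computing \cite{RTTD}. Measuring the error of a sample by a Hilbert norm is the basis of kernel herding \cite{CWS}. Herding, coresets \cite{MBL} and interpolation in the data \cite{JMS} all exploit structure to which the algorithm has explicit access.

What is new, to our knowledge, is that a single sequence of samples depending only on $d$ works for every unknown Hilbert structure, and that it yields the deterministic complexity of the problem class up to the gap stated above.
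\\[0.3cm]
\noindent\textbf{Contents.} Section~\ref{sec:2} contains the assumptions and the construction of the samples. Section~\ref{sec:3} gives the method and its complexity, and Section~\ref{sec:4} gives the lower bound. Section~\ref{sec:5} estimates $\Gamma$ for data-fitting problems. Section~\ref{sec:6} concludes.
\\[0.3cm]
\noindent\textbf{Notation.} We write $\|\cdot\|$ for a Euclidean or Hilbert norm and for the spectral norm, $\|\cdot\|_1$ for the $\ell_1$ norm, and $\|\cdot\|_F$ for the Frobenius norm. The vector of ones is $\one$, and $1_{\{j=J\}}$ is $1$ if $j=J$ and $0$ otherwise. The Taylor polynomial of degree $p$ of a function $\varphi$ at $z$ is $T_z\varphi$, and $\rho_z(x):=\|x-z\|^{p+1}/(p+1)!$. The symbol $\widetilde\cO$ hides powers of $\log d$.

\section{Assumptions and Auxiliary Results}\label{sec:2}

Fix $p\in\{1,2\}$, $\varepsilon_g\in(0,\infty)$ and $\varepsilon_H\in(0,\infty]$, with $\varepsilon_H=\infty$ if $p=1$. For $\zeta\ge0$, we call $x$ \emph{$\zeta$-critical} for $\varphi$ if $\|\nabla\varphi(x)\|\le\zeta\varepsilon_g$ and, when $\varepsilon_H<\infty$, also $\lambda_{\min}(\nabla^2\varphi(x))\ge-\zeta\varepsilon_H$. Thus \eqref{goal} asks for a $1$-critical point of $f$. An \emph{oracle call} at $(i,x)$ returns $f_i(x)$ and the derivatives of $f_i$ at $x$ up to order $p$.

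Let $x_0$ be the starting point and $\Delta_{\max}>0$ the largest trust-region radius. Let $X\subset\R^n$ be an open convex set that contains $x+s$ whenever $f(x)\le f(x_0)$ and $\|s\|\le\Delta_{\max}$. The choice $X=\R^n$ is allowed. We denote by $[\varphi]_p$ the smallest Lipschitz constant of $\nabla^p\varphi$ on $X$. This is a seminorm, and it vanishes on polynomials of degree at most $p$. Our assumptions are the following.
\begin{itemize}
\item[\textbf{(A1)}] Each $f_i$ belongs to $C^p(\R^n)$ and has $[f_i]_p<\infty$. The constant $L>0$ satisfies $[f]_p\le L$.
\item[\textbf{(A2)}] The constant $F\in(0,\infty)$ satisfies $f(x_0)-\inf f\le F$.
\item[\textbf{(A3)}] The pair $(\Gamma,\delta)$ of nonnegative numbers is \emph{admissible}. This means that there are vectors $v_1,\dots,v_d$ in a real Hilbert space such that $\frac1d\sum_i\|v_i\|^2\le\Gamma^2$ and
\begin{equation}\label{adm}
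\Big[\sum_{i=1}^dw_if_i\Big]_p\le\Big\|\sum_{i=1}^dw_iv_i\Big\|+\delta\|w\|_1\qquad\text{for all }w\in\R^d\text{ with }\sum_{i=1}^dw_i=0.
\end{equation}
\end{itemize}
The parameter $\delta$ allows the Hilbert structure to hold only approximately. Increasing either entry of an admissible pair preserves admissibility. The next lemma shows that \textbf{(A3)} only names constants and excludes no problem.

\begin{lemma}\label{lem:adm}
Suppose that \textbf{(A1)} holds. Let $L_{\max}=\max_i[f_i]_p$, and let $\mu\le d$ be the dimension of the linear span of $f_1,\dots,f_d$. Then the pairs $(0,L_{\max})$, $(0,\max_i[f_i-f]_p)$ and $(\sqrt\mu\,L_{\max},0)$ are admissible.
\end{lemma}
\begin{proof}
The first two pairs are admissible by the triangle inequality, since $\sum_iw_if_i=\sum_iw_i(f_i-f)$ when $\sum_iw_i=0$. For the third, take the quotient of the span by the kernel of $[\cdot]_p$. This is a normed space of dimension at most $\mu$. By John's theorem \cite{John}, it carries a Euclidean norm with $[\varphi]_p\le\|\varphi\|\le\sqrt\mu\,[\varphi]_p$. Let $v_i$ be the class of $f_i$.
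\end{proof}

\begin{remark}
The hypotheses of Theorem~3.7 in \cite{GG} imply ours with $p=1$ and $X=\R^n$, and those of the second-order theorem there imply ours with $p=2$. We do not require bounded sublevel sets or stationary points of the components. For $p=2$ we also do not require Lipschitz gradients.
\end{remark}

For $y,z\in X$, Taylor's formula gives
\begin{equation}\label{taylor}
|\varphi(y)-T_z\varphi(y)|\le[\varphi]_p\,\rho_z(y),\qquad
\|\nabla^l(\varphi-T_z\varphi)(y)\|\le[\varphi]_p\frac{\|y-z\|^{p+1-l}}{(p+1-l)!}\quad(1\le l\le p).
\end{equation}
Moreover,
\begin{equation}\label{rho}
T_z\rho_z=0\qquad\text{and}\qquad[\rho_z]_p\le1.
\end{equation}
Only the inequality for $p=2$ needs an argument. For a unit vector $u$ and $h=x-z\ne0$, we have $\langle\nabla^2\rho_z(x)u,u\rangle=\frac12(\|h\|+\langle h,u\rangle^2/\|h\|)$. The gradient of this expression has squared norm $(1+6t^2-3t^4)/4\le1$, where $t=\langle h,u\rangle/\|h\|$.

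The only subproblem in the method is the following. Let $\cB$ be a closed ball, $z\in\cB$, and $\varphi=P+\sigma\rho_z$, where $\sigma>0$ and $P$ is a polynomial of degree at most $p$. Let $z+s$ be a global minimizer of $\varphi$ on $\R^n$, with ties broken by a fixed rule. Thus $s$ is a gradient step if $p=1$ and a cubic Newton step \cite{NP} if $p=2$. Define
\[
\Trunc(\varphi,z,\cB):=z+\bar ts,\qquad \bar t=\max\{t\in[0,1]:z+ts\in\cB\}.
\]

\begin{lemma}\label{lem:trunc}
The point $y=\Trunc(\varphi,z,\cB)$ satisfies $\varphi(y)\le\varphi(z)$. If $y$ lies in the interior of $\cB$, then it is $0$-critical for $\varphi$.
\end{lemma}
\begin{proof}
Write $\varphi(z+ts)-\varphi(z)=t\psi(t)$ for $t\ge0$. The polynomial $\psi$ is affine if $p=1$ and is a convex quadratic if $p=2$. By minimality, $\psi(1)\le0$ and $2\psi(0)=\varphi(z+s)-\varphi(z-s)\le0$. Hence $\psi\le0$ on $[0,1]$. If $y$ is interior, then $\bar t=1$, so $y$ minimizes $\varphi$ on $\R^n$.
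\end{proof}

We now construct the samples. Marcus, Spielman and Srivastava \cite[Theorem~1.1]{MSS} proved that, for every $d$ and every $s\ge3$, there are $s$ permutation matrices of order $d$ whose sum has spectral norm at most $2\sqrt{s-1}$ on the subspace $\one^\perp$. They can be found deterministically in polynomial time \cite{Cohen}. Put
\[
J:=\lceil\log_{256}d\rceil,\qquad s_0:=d,\qquad s_j:=\lceil4d/256^j\rceil\quad(0<j<J),\qquad s_J:=0.
\]
Since $256^{J-1}<d\le256^J$, we have $s_j\le5d/256^j$ for $0\le j\le J$, and $s_j\ge5$ for $0<j<J$. For each $0<j<J$, fix an average $W_j$ of $s_j$ permutation matrices as above. Then
\begin{equation}\label{ram}
\Big\|W_j-\frac1d\one\one^T\Big\|^2\le\frac4{s_j}\le\frac{256^j}d.
\end{equation}
Iteration $k$ uses row $a(k)=1+(k\bmod d)$ of each of these matrices. Define
\begin{equation}\label{samples}
f_{k,0}:=f,\qquad f_{k,j}:=\sum_{i=1}^d(W_j)_{a(k),i}\,f_i\quad(0<j<J),\qquad f_{k,J}:=0.
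\end{equation}
For $0<j<J$, the function $f_{k,j}$ is the average over a sample of $s_j$ indices, possibly with repetitions. The quality of these samples is measured by
\[
\lambda_{k,j}:=[f_{k,j-1}-f_{k,j}]_p\qquad(1\le j\le J).
\]
A single $\lambda_{k,j}$ may be large. The following lemma bounds their mean square over any initial run of iterations.

\begin{lemma}\label{lem:sample}
Suppose that \textbf{(A1)} and \textbf{(A3)} hold. Let $N\ge1$ and $\Gamma_N:=\Gamma/\sqrt{\min\{N,d\}}$. Then, for $1\le j\le J$,
\[
\Big(\frac1N\sum_{k=0}^{N-1}\lambda_{k,j}^2\Big)^{1/2}\le2\cdot16^j\,\Gamma_N+4\delta+1_{\{j=J\}}L.
\]
\end{lemma}
\begin{proof}
Let $e_j$ be the root mean square of $[f_{k,j}-f]_p$ over $k=0,\dots,N-1$. Then $e_0=0$ and $e_J\le L$.

Fix $0<j<J$ and let $E=W_j-\one\one^T/d$. Each row of $E$ has sum zero and $\ell_1$ norm at most $2$. So \eqref{adm} gives
\[
[f_{k,j}-f]_p\le\Big\|\sum_iE_{a(k),i}v_i\Big\|+2\delta.
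\]
Let $V$ be the matrix whose $i$th row lists the coordinates of $v_i$ in an orthonormal basis of the span of $v_1,\dots,v_d$. By \eqref{ram},
\[
\sum_{a=1}^d\Big\|\sum_iE_{a,i}v_i\Big\|^2=\|EV\|_F^2\le\|E\|^2\|V\|_F^2\le256^j\,\Gamma^2.
\]
Each row occurs at most $\lceil N/d\rceil\le2N/\min\{N,d\}$ times among $a(0),\dots,a(N-1)$. Minkowski's inequality therefore gives $e_j\le\sqrt2\cdot16^j\Gamma_N+2\delta$.

The quantity in the statement is at most $e_{j-1}+e_j$, and $\sqrt2(16^{j-1}+16^j)\le2\cdot16^j$.
\end{proof}

\section{Method for Computing Approximate First- and Second-Order Critical Points}\label{sec:3}

At iteration $k$, the method explores the trust region $\cB_k:=\{x:\|x-x_k\|\le\Delta_k\}$ by a recursion with $J$ levels. Deeper levels use smaller samples, are called more often, and aim at smaller decreases. The work and the tolerances are divided among the levels by means of
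\[
\theta_j:=2^{-\min\{j,\ J+1-j,\ 1+\lceil\log_2J\rceil\}},\qquad B_j:=\frac{256^j\,\theta_j}{128}\qquad(1\le j\le J).
\]
Directly from the definition,
\begin{equation}\label{theta}
\theta_1=\theta_J=\tfrac12,\qquad\max\Big\{2^{-j},\frac1{4J}\Big\}\le\theta_j\le\tfrac12,\qquad\frac{\theta_{j+1}}{\theta_j}\in\{\tfrac12,1,2\},\qquad\sum_{j=1}^J\theta_j\le\tfrac52.
\end{equation}
In particular, $B_1=1$ and $b_j:=B_{j+1}/B_j\in\{128,256,512\}$. An iteration with radius $\Delta$ is required to decrease $f$ by
\[
\omega(\Delta):=\tfrac1{128}\min\{\varepsilon_g\Delta,\ \varepsilon_H\Delta^2\}.
\]
The function $\omega$ is increasing and satisfies $2\omega(\Delta)\le\omega(2\Delta)\le4\omega(\Delta)$.

\begin{mdframed}
\noindent\textbf{Algorithm 1:} Sub-sampled TR method of order $p$ with expander samples
\\[0.2cm]
\textbf{Step 0.} Take $x_0$, $\varepsilon_g$, $\varepsilon_H$ and $\Delta_{\max}$ as input. Put $\Delta_0:=\Delta_{\max}$ and $k:=0$.
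\\[0.2cm]
\textbf{Step 1.} For $j=1,\dots,J$, put
\begin{equation}\label{param}
\eta_j:=\frac{\omega(\Delta_k)}{B_j},\qquad
r_j:=\max\Big\{\frac{64\eta_j}{\theta_j\varepsilon_g},\Big(\frac{64\eta_j}{\theta_j\varepsilon_H}\Big)^{1/2}\Big\},\qquad
\sigma_j:=\frac{2(p+1)!\,\eta_j}{r_j^{p+1}}.
\end{equation}
\textbf{Step 2.} Compute the trial points
\[
y_k':=\Cycle(1,f,x_k),\qquad y_k'':=\Trunc(T_{x_k}f+\sigma_1\rho_{x_k},x_k,\cB_k).
\]
\textbf{Step 3.} If one of the trial points is $1$-critical for $f$, stop and return it. Otherwise, let $y_k$ be the one with the smaller value of $f$, taking $y_k'$ in case of a tie.
\\[0.2cm]
\textbf{Step 4.} If $f(y_k)\le f(x_k)-\omega(\Delta_k)$, put $x_{k+1}:=y_k$ and $\Delta_{k+1}:=\min\{2\Delta_k,\Delta_{\max}\}$. If not, put $x_{k+1}:=x_k$ and $\Delta_{k+1}:=\Delta_k/2$. Increase $k$ by one and go to Step 1.
\end{mdframed}

\begin{mdframed}
\noindent\textbf{Procedure} $\Cycle(j,m,z)$, for a level $j$, a function $m$ and a point $z\in\cB_k$
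\\[0.2cm]
\textbf{Step C1.} Form the model
\begin{equation}\label{model}
m^+:=f_{k,j}+T_z(m-f_{k,j})+\sigma_j\rho_z.
\end{equation}
\textbf{Step C2.} If $j=J$, return $\Trunc(m^+,z,\cB_k)$.
\\[0.2cm]
\textbf{Step C3.} Put $z_0:=z$. For $t=1,\dots,b_j$, compute $z_t:=\Cycle(j+1,m^+,z_{t-1})$, and return $z_t$ at once if $m^+(z_t)>m^+(z_{t-1})-\eta_{j+1}$.
\\[0.2cm]
\textbf{Step C4.} Return $z_{b_j}$.
\end{mdframed}

\begin{remark}
(i) The method uses none of $L$, $F$, $\Gamma$, $\delta$, and the matrices $W_j$ depend only on $d$. (ii) Since $f_{k,J}=0$, the model in Step C2 has the form required by $\Trunc$. (iii) The full-sample point $y_k''$ is a safeguard. It is used only to show that the order of the complexity never exceeds that of a full-sample method.
\end{remark}

An iteration that reaches Step 4 is called \emph{successful} if $y_k$ is accepted, and \emph{unsuccessful} otherwise. We begin with the cost of one iteration.

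\begin{lemma}\label{lem:cost}
Suppose that \textbf{(A1)} holds. Then all points evaluated in iteration $k$ lie in $\cB_k\subset X$. The iteration makes at most $52d$ oracle calls and applies $\Trunc$ at most $d$ times.
\end{lemma}
\begin{proof}
Step 4 ensures that $f(x_k)\le f(x_0)$, so $\cB_k\subset X$. Every new point is produced by $\Trunc$ and hence lies in $\cB_k$.

Level $j$ is called at most $b_1\cdots b_{j-1}=B_j$ times. In such a call, $m$ is $f_{k,j-1}$ plus an explicitly known function. Forming $m^+$ therefore takes at most $s_{j-1}+s_j$ oracle calls, which also provide $m(z)$. Evaluating $m$ and its derivatives at the returned point takes at most $s_{j-1}$ more. Since $T_{x_k}f$ is already available, $y_k''$ adds only $d$ calls. By \eqref{theta}, the total is at most
\[
d+\sum_{j=1}^JB_j(2s_{j-1}+s_j)\le d+\frac{5\cdot513}{128}\,d\sum_{j=1}^J\theta_j\le52d.
\]
The number of applications of $\Trunc$ is at most $B_J+1=256^{J-1}+1\le d$.
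\end{proof}

The next lemma transfers decrease and criticality from a model to the function that it approximates.

\begin{lemma}\label{lem:transfer}
Let $y,z\in X$ and $m,g\in C^p(\R^n)$ with $[g]_p\le\sigma_j/2$. Put $m^+=m-(g-T_zg)+\sigma_j\rho_z$, and suppose that $m^+(y)\le m^+(z)$. Then $m(y)\le m(z)$. If in addition $m(y)>m(z)-\eta_j$, then:
\begin{itemize}
\item[(a)] $\|y-z\|<r_j$ and $m^+(y)>m^+(z)-\eta_j$;
\item[(b)] if $y$ is $\zeta$-critical for $m^+$, it is $(\zeta+2\theta_j/5)$-critical for $m$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $m^+(z)=m(z)$. By \eqref{taylor} and \eqref{param},
\[
m(y)\le m^+(y)-\frac{\sigma_j}2\rho_z(y)=m^+(y)-\eta_j\Big(\frac{\|y-z\|}{r_j}\Big)^{p+1}.
\]
This gives the first assertion and (a).

By \eqref{rho}, the difference $e=m-m^+$ satisfies $T_ze=0$ and $[e]_p\le3\sigma_j/2$. Using \eqref{taylor}, (a) and \eqref{param}, we obtain
\[
\|\nabla e(y)\|\le\frac{3\sigma_jr_j^p}{2\,p!}=\frac{3(p+1)\eta_j}{r_j}\le\frac9{64}\theta_j\varepsilon_g.
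\]
If $\varepsilon_H<\infty$, then $p=2$, and in the same way
\[
\|\nabla^2e(y)\|\le\frac32\sigma_jr_j=\frac{18\eta_j}{r_j^2}\le\frac{18}{64}\theta_j\varepsilon_H.
\]
Both numerical coefficients are below $2/5$, which proves (b).
\end{proof}

To state a condition for success, define for $\Lambda\ge0$
\begin{equation}\label{tau}
\tau_g(\Lambda):=F\Lambda^{1/p}\varepsilon_g^{-(p+1)/p},\qquad\tau_H(\Lambda):=F\Lambda^2\varepsilon_H^{-3},\qquad\tau:=\tau_g+\tau_H.
\end{equation}
Thus $\tau(\Lambda)$ is the full-sample iteration bound for a function with Lipschitz constant $\Lambda$, and $\tau_H=0$ if $\varepsilon_H=\infty$. Also define
\begin{equation}\label{Dk}
D_k:=2^{25}\min\Big\{\tau(L),\ \sum_{j=1}^J256^{-j}\big(\theta_j^{-3}\tau_g(\lambda_{k,j})+\theta_j^{-4}\tau_H(\lambda_{k,j})\big)\Big\}.
\end{equation}
The numbers $D_k$ do not depend on the iterates or on the radii.

\begin{lemma}\label{lem:success}
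Suppose that \textbf{(A1)} and \textbf{(A2)} hold. If iteration $k$ reaches Step 4 and $F/\omega(\Delta_k)\ge D_k$, then it is successful.
\end{lemma}
\begin{proof}
We first record some properties of the parameters. From \eqref{param} and $\theta_1=1/2$ we get $\eta_1=\omega(\Delta_k)$, $r_1=\Delta_k$ and
\begin{equation}\label{sigma}
\sigma_j=2(p+1)!\min\Big\{\Big(\frac{\theta_j\varepsilon_g}{64}\Big)^{p+1}\eta_j^{-p},\ \Big(\frac{\theta_j\varepsilon_H}{64}\Big)^{3/2}\eta_j^{-1/2}\Big\}.
\end{equation}
Let $t=\theta_{j+1}/\theta_j\ge1/2$, so that $\eta_j/\eta_{j+1}=256t$. Passing from $j$ to $j+1$ multiplies the two entries of the minimum by $256^pt^{2p+1}\ge32$ and by $16t^2\ge4$. With the convention $\sigma_0=0$, it follows that
\begin{equation}\label{growth}
\sigma_{j-1}\le\sigma_j/4\qquad(1\le j\le J).
\end{equation}
Since $2(p+1)!\ge4$, formula \eqref{sigma} shows that $\Lambda\le\sigma_j/4$ whenever
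\[
F/\eta_j\ge(64/\theta_j)^{(p+1)/p}\tau_g(\Lambda)\quad\text{and}\quad F/\eta_j\ge(64/\theta_j)^3\tau_H(\Lambda).
\]
As $\eta_j=128\,\omega(\Delta_k)/(256^j\theta_j)$, both inequalities follow from
\[
F/\omega(\Delta_k)\ge2^{25}\,256^{-j}\big(\theta_j^{-3}\tau_g(\Lambda)+\theta_j^{-4}\tau_H(\Lambda)\big).
\]
For $j=1$, the right-hand side is at most $2^{25}\tau(\Lambda)$. By \eqref{Dk}, at least one of the two cases below therefore holds. Suppose that the iteration is unsuccessful, so that $f$ exceeds $f(x_k)-\eta_1$ at both trial points.
\\[2mm]
\textbf{Case I:} $L\le\sigma_1/4$.
\\[1mm]
By Lemma~\ref{lem:trunc}, we may apply Lemma~\ref{lem:transfer} with $j=1$, $m=g=f$, $z=x_k$ and $y=y_k''$. Part (a) gives $\|y_k''-x_k\|<r_1=\Delta_k$. So $y_k''$ is interior to $\cB_k$ and is $0$-critical for $m^+$. By part (b) it is $1$-critical for $f$, and the method would have stopped in Step 3. This is a contradiction.
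\\[2mm]
\textbf{Case II:} $\lambda_{k,j}\le\sigma_j/4$ for all $j$.
\\[1mm]
Let $\zeta_j=\frac25\sum_{l=j}^J\theta_l$. We claim that every call $y=\Cycle(j,m,z)$ made in iteration $k$ has the following properties:
\begin{itemize}
\item[(i)] $m(y)\le m(z)$;
\item[(ii)] if $m(y)>m(z)-\eta_j$, then $\|y-z\|<r_j$;
\item[(iii)] if $m(y)>m(z)-\eta_j$ and $y$ is interior to $\cB_k$, then $y$ is $\zeta_j$-critical for $m$.
\end{itemize}
In such a call, $m=f_{k,j-1}+P+\sigma_{j-1}\rho_{z'}$ for some point $z'$ and some polynomial $P$ of degree at most $p$. By \eqref{rho} and \eqref{growth}, the function $g=m-f_{k,j}$ satisfies $[g]_p\le\lambda_{k,j}+\sigma_{j-1}\le\sigma_j/2$. With this $g$, the model \eqref{model} is the function $m^+$ of Lemma~\ref{lem:transfer}.

We prove the claim by downward induction on $j$. For $j=J$ it follows from Lemmas~\ref{lem:trunc} and~\ref{lem:transfer}. Let $j<J$. Property (i) at level $j+1$ shows that $m^+(z_t)$ is nonincreasing in $t$, so $m^+(y)\le m^+(z)$. Lemma~\ref{lem:transfer} then gives (i) and (ii).

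Under the hypotheses of (iii), Lemma~\ref{lem:transfer}(a) also gives
\[
m^+(y)>m^+(z)-\eta_j=m^+(z)-b_j\eta_{j+1}.
\]
So the procedure did not reach Step C4, and $y=z_t$ for some $t$ with $m^+(z_t)>m^+(z_{t-1})-\eta_{j+1}$. By (iii) at level $j+1$, the point $y$ is $\zeta_{j+1}$-critical for $m^+$. By Lemma~\ref{lem:transfer}(b), it is $\zeta_j$-critical for $m$. The claim is proved.

Now apply the claim to $y_k'=\Cycle(1,f,x_k)$. By (ii), this point is interior to $\cB_k$. By (iii) and $\zeta_1\le1$, it is $1$-critical for $f$, which is again a contradiction.
\end{proof}

Next we bound the average $\bar D_N:=\frac1N\sum_{k=0}^{N-1}D_k$.

\begin{lemma}\label{lem:mean}
Suppose that \textbf{(A1)--(A3)} hold. Then, for every $N\ge1$,
\[
\bar D_N\le2^{37}\min\Big\{\tau(L),\ \frac{\tau(L)}d+\tau(\delta)+\tau_g(\Gamma_N)+J^5\tau_H(\Gamma_N)\Big\}.
\]
\end{lemma}
\begin{proof}
The bound by $\tau(L)$ is immediate. Both $\tau_g(\Lambda)$ and $\tau_H(\Lambda)$ are concave nondecreasing functions of $\Lambda^2$, so Jensen's inequality allows us to insert the bound of Lemma~\ref{lem:sample}. Using the subadditivity of $\tau_g$ and the inequality $(a+b+c)^2\le3(a^2+b^2+c^2)$, we obtain
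\begin{align*}
\frac1N\sum_{k<N}\tau_g(\lambda_{k,j})&\le2\cdot16^j\tau_g(\Gamma_N)+4\tau_g(\delta)+1_{\{j=J\}}\tau_g(L),\\
\frac1N\sum_{k<N}\tau_H(\lambda_{k,j})&\le12\cdot256^j\tau_H(\Gamma_N)+48\tau_H(\delta)+3\cdot1_{\{j=J\}}\tau_H(L).
\end{align*}
By \eqref{theta}, we have $256^{-j}\theta_j^{-3}\le32^{-j}$, $256^{-j}\theta_j^{-4}\le16^{-j}$ and $\sum_j\theta_j^{-4}\le256J^5$. Also, $\theta_J=1/2$ and $256^{-J}\le1/d$. The average over $k<N$ of the sum in \eqref{Dk} is therefore at most
\[
2\tau_g(\Gamma_N)+\tau_g(\delta)+\frac{8\tau_g(L)}d+3072J^5\tau_H(\Gamma_N)+4\tau_H(\delta)+\frac{48\tau_H(L)}d.
\]
All the numerical coefficients are below $2^{12}$.
\end{proof}

We now count the successful and unsuccessful iterations. The effect of the initial radius is measured by
\begin{equation}\label{N0}
N_0:=1+\frac F{\omega(\Delta_{\max})}+\max\Big\{0,\ \log_2\frac{\omega(\Delta_{\max})}F\Big\}.
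\end{equation}

\begin{lemma}\label{lem:count}
Suppose that \textbf{(A1)} and \textbf{(A2)} hold and that iterations $0,\dots,N-1$ all reach Step 4, where $N\ge1$. Then $N\le96\bar D_N+6N_0$.
\end{lemma}
\begin{proof}
All radii belong to $\{2^{-l}\Delta_{\max}:l=0,1,\dots\}$. Let $\bar\Delta$ be the largest element of this set for which $Y:=F/\omega(\bar\Delta)\ge4\bar D_N$. Either $\bar\Delta=\Delta_{\max}$ or $F/\omega(2\bar\Delta)<4\bar D_N$. Hence
\begin{equation}\label{Y}
Y\le\max\{F/\omega(\Delta_{\max}),\ 16\bar D_N\}.
\end{equation}
Among the first $N$ iterations, let $\cS^+$ and $\cS^-$ be the successful ones with $\Delta_k\ge\bar\Delta$ and $\Delta_k<\bar\Delta$, respectively. Let $\cU^+$ and $\cU^-$ be the unsuccessful ones with $\Delta_k>\bar\Delta$ and $\Delta_k\le\bar\Delta$, respectively.

Each iteration in $\cS^+$ decreases $f$ by at least $\omega(\bar\Delta)$, so $|\cS^+|\le Y$. For $k\in\cU^-$, Lemma~\ref{lem:success} gives $D_k>F/\omega(\Delta_k)\ge Y$. Hence $|\cU^-|\le N\bar D_N/Y\le N/4$.

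The quantity $\max\{0,\log_2(\bar\Delta/\Delta_k)\}$ starts at zero. It increases by one on $\cU^-$, decreases by one on $\cS^-$, and is otherwise unchanged. Hence $|\cS^-|\le|\cU^-|$.

The quantity $\max\{0,\log_2(\Delta_k/\bar\Delta)\}$ decreases by one on $\cU^+$, increases by at most one on $\cS^+$, and is otherwise unchanged. Hence $|\cU^+|\le|\cS^+|+\log_2(\Delta_{\max}/\bar\Delta)$. Since $\omega(2\Delta)\ge2\omega(\Delta)$,
\[
\log_2\frac{\Delta_{\max}}{\bar\Delta}\le\log_2\frac{\omega(\Delta_{\max})}F+\log_2Y\le\log_2\frac{\omega(\Delta_{\max})}F+Y.
\]
Adding the four counts gives $N\le N/2+3Y+\log_2(\omega(\Delta_{\max})/F)$. The lemma follows from \eqref{Y}.
\end{proof}

For $\kappa\ge1$, define
\begin{equation}\label{K}
K(\kappa):=\min\Big\{\tau(L),\ \frac{\tau(L)}d+\tau(\delta)+\tau_g(\Gamma)^{\frac{2p}{2p+1}}+\frac{\tau_g(\Gamma)}{d^{1/(2p)}}+\sqrt{\kappa\,\tau_H(\Gamma)}+\frac{\kappa\,\tau_H(\Gamma)}d\Big\}.
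\end{equation}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Suppose that \textbf{(A1)} and \textbf{(A2)} hold. Then Algorithm~1 stops and returns a $1$-critical point of $f$. For every admissible pair $(\Gamma,\delta)$, the number $T$ of iterations satisfies
\[
T\le C\big(N_0+K(J^5)\big),\qquad J=\lceil\log_{256}d\rceil.
\]
The number of oracle calls is at most $52\,d\,T$.
\end{theorem}
\begin{proof}
Let $N\ge1$ be such that iterations $0,\dots,N-1$ reach Step 4, and put $C'=96\cdot2^{37}$. Lemmas~\ref{lem:mean} and~\ref{lem:count} give $N\le6N_0+C'\tau(L)$. By the definition of $\Gamma_N$, they also give
\[
N\le A+\frac{C'\tau_g(\Gamma)}{N^{1/(2p)}}+\frac{C'J^5\tau_H(\Gamma)}N,
\]
where
\[
A:=6N_0+C'\Big(\frac{\tau(L)}d+\tau(\delta)+\frac{\tau_g(\Gamma)}{d^{1/(2p)}}+\frac{J^5\tau_H(\Gamma)}d\Big).
\]
One of the three terms in the bound on $N$ is at least $N/3$. Consequently,
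\[
N\le\max\Big\{3A,\ \big(3C'\tau_g(\Gamma)\big)^{\frac{2p}{2p+1}},\ \big(3C'J^5\tau_H(\Gamma)\big)^{1/2}\Big\}.
\]
Thus $N$ is at most an absolute constant times $N_0+K(J^5)$. In particular, the method stops, and it can stop only at a $1$-critical point. If $T\ge2$, take $N=T-1$. If $T=1$, use $N_0\ge1$. The last assertion is Lemma~\ref{lem:cost}.
\end{proof}

Let $F$, $L$ and $\Delta_{\max}$ be fixed, and let the finite tolerances lie in $(0,1)$. Then $N_0=\cO(\varepsilon_g^{-1}+\varepsilon_H^{-1})$ is of lower order. The first entry of the minimum in \eqref{K} gives $T=\cO(\varepsilon_g^{-2})$ for $p=1$ and $T=\cO(\varepsilon_g^{-3/2}+\varepsilon_H^{-3})$ for $p=2$, with no condition on $\Gamma$. If $(\Gamma,0)$ is admissible for a fixed $\Gamma$, the second entry gives \eqref{intro1} and \eqref{intro2}.

These bounds can be smaller than the lower bounds for a single function \cite{CDHS,ACD}. There is no conflict, because one iteration visits up to $d$ new points while making only $\cO(d)$ oracle calls.

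\section{Lower Bound for Deterministic Methods}\label{sec:4}

In this section, $X=\R^n$ and $x_0=0$. An algorithm may make \emph{value calls}, which return only $f_i(x)$, and \emph{derivative calls}, which are the oracle calls used so far. It is deterministic if each call, and the final output, is a function of the previous answers. It may know all the constants, and its output need not be a queried point.

The construction combines the chain function of \cite{CDHS}, a variant with negative curvature in the spirit of \cite{ACD}, and the division into rounds of \cite{WS,EKZ}. We modify the components so that their values reveal nothing about the current round. The link with \textbf{(A3)} is that $N$ rounds involve only $N+1$ linearly independent functions.

\begin{lemma}\label{lem:hard}
There is an absolute constant $c_1\in(0,1/2]$ with the following property. Let $\Lambda>0$, and let $N$, $q$, $Q$, $n$ be positive integers with
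\[
N\le c_1\tau(\Lambda),\qquad q\in\{1,\lfloor d/2\rfloor+1\},\qquad n\ge Q+N+1.
\]
Consider a deterministic algorithm on $\R^n$ that makes at most $Q$ calls, fewer than $qN$ of which are derivative calls. Then there are $f_1,\dots,f_d\in C^\infty(\R^n)$ such that:
\begin{itemize}
\item[(a)] $[f_i]_p\le\Lambda$ for all $i$, and $f(0)-\inf f\le F$;
\item[(b)] the $f_i$ span a space of dimension at most $N+1$, and they are all equal if $q=1$;
\item[(c)] the output of the algorithm is not $1$-critical for $f$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{The chain.} Fix nonnegative nondecreasing $C^\infty$ functions $\Psi,\Phi$ on $\R$, with compactly supported derivatives, such that
\begin{itemize}
\item $\Psi=0$ on $(-\infty,1/2]$, $\Psi$ is convex on $(-\infty,1]$, and $\Psi(1)=1$;
\item $\Phi'\ge1$ and $\Phi''\ge1$ on $[-1,1]$.
\end{itemize}
Both are obtained by integrating suitable bump functions. Let $\chi$ be one of
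\[
\chi_g(a,b)=\Psi(-a)\Phi(-b)-\Psi(a)\Phi(b),\qquad\chi_H(a,b)=-\Psi(|a|)\Phi(b).
\]
In both cases $\chi(a,b)=0$ for $|a|\le1/2$. For $y\in\R^N$ and $c\in[0,2]^N$, put $y_0=1$ and
\begin{equation}\label{chain}
h_c(y)=\sum_{t=1}^N\big((1-c_t)\chi(y_{t-1},0)+c_t\chi(y_{t-1},y_t)\big).
\end{equation}
We write $h=h_{\one}$, so that $h(y)=\sum_t\chi(y_{t-1},y_t)$.

Each term of \eqref{chain} has bounded derivatives and involves at most two adjacent coordinates. For unit vectors $u^0,\dots,u^p$, the quantity $|D^{p+1}h_c(y)[u^0,\dots,u^p]|$ is therefore at most a constant times
\[
\sum_{t=1}^N\|(u^0_{t-1},u^0_t)\|\,\|(u^1_{t-1},u^1_t)\|\le2,
\]
where $u^0_0=u^1_0=0$. So there is an absolute constant $C_0\ge1$ that bounds both $|\chi|$ and the Lipschitz constant of $\nabla^ph_c$.

Suppose that $y_N=0$, and let $t$ be the first index with $|y_t|<1$. Then $|y_{t-1}|\ge1$. We have $\partial_a\chi_g\le0$ everywhere and $\partial_a^2\chi_H\le0$ for $|a|<1$. For $|a|\ge1>|b|$, we have $\partial_b\chi_g\le-1$ and $\partial_b^2\chi_H\le-1$. Hence
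\begin{equation}\label{barrier}
\frac{\partial h}{\partial y_t}(y)\le-1\quad\text{if }\chi=\chi_g,\qquad\qquad\frac{\partial^2h}{\partial y_t^2}(y)\le-1\quad\text{if }\chi=\chi_H.
\end{equation}

\emph{Scaling.} We shall choose orthonormal vectors $u_1,\dots,u_N\in\R^n$ and vectors $c^1,\dots,c^d\in[0,2]^N$ with mean $\one$. The components will be
\[
f_i(x)=A\,h_{c^i}(y(x)),\qquad y_t(x)=\langle u_t,x\rangle/r,\qquad A=\Lambda r^{p+1}/C_0.
\]
Then $[f_i]_p\le\Lambda$ and $f(x)=A\,h(y(x))$. Since $h_c$ is affine in $c$, the span of the $f_i$ has dimension at most $N+1$. We choose $\chi$ and $r$ as follows.
\begin{itemize}
\item If $\tau_g(\Lambda)\ge\tau_H(\Lambda)$, take $\chi=\chi_g$ and $r=(2C_0\varepsilon_g/\Lambda)^{1/p}$. Then $A/r=2\varepsilon_g$ and $A=2(2C_0)^{1/p}F/\tau_g(\Lambda)$.
\item Otherwise $p=2$ and $\varepsilon_H<\infty$. Take $\chi=\chi_H$ and $r=2C_0\varepsilon_H/\Lambda$. Then $A/r^2=2\varepsilon_H$ and $A=8C_0^2F/\tau_H(\Lambda)$.
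\end{itemize}
In both cases $A\le16C_0^2F/\tau(\Lambda)$. With $c_1=1/(32C_0^3)$, we get $f(0)-\inf f\le2AC_0N\le F$. By \eqref{barrier}, no point orthogonal to $u_N$ is $1$-critical for $f$.

\emph{The adversary.} Divide the run into rounds $t=1,2,\dots$, each ending with its $q$th derivative call. When that call arrives in round $t$, and before answering it, make two choices.
\begin{itemize}
\item Let $u_t$ be a unit vector orthogonal to $u_1,\dots,u_{t-1}$ and to all points queried so far, including the current one.
\item Let $I_t$ be the set of indices that did not occur in the earlier derivative calls of round $t$. Put $c^i_t=d/|I_t|$ for $i\in I_t$, and $c^i_t=0$ otherwise.
\end{itemize}
Since $|I_t|\ge d-(q-1)\ge d/2$, the numbers $c_t^i$ lie in $[0,2]$, and their mean over $i$ is $1$. If $q=1$, they all equal $1$.

We check that each call can be answered consistently with all later choices. Let $(i,x)$ be a call in round $t$. In the final instance, $y_t(x)=\dots=y_N(x)=0$. So the terms of \eqref{chain} with index greater than $t$ vanish in a neighborhood of $x$. The terms with index less than $t$ are already determined. For the term with index $t$ there are three possibilities.
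\begin{itemize}
\item In a value call, its value is $\chi(y_{t-1}(x),0)$, whatever $c^i_t$ turns out to be.
\item In one of the first $q-1$ derivative calls, we will have $c^i_t=0$. The term is then the known function $\chi(y_{t-1}(\cdot),0)$.
\item In the $q$th derivative call, $u_t$ and $c^i_t$ have just been fixed.
\end{itemize}

The algorithm stops before round $N$ is complete. Fix the remaining $c^i_t$ by the same rule, using the derivative calls actually made in round $t$, if any. Choose the remaining $u_t$ orthonormal and orthogonal to the earlier ones, to all queried points and to the output. This is possible because $n\ge Q+N+1$. The output is then orthogonal to $u_N$, which proves (c).
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $L,F>0$ and $\Gamma,\delta\ge0$, and suppose that $M:=K(1)\ge1/c$. Let $Q\ge1$ be an integer and $n\ge Q+dM+1$. Consider a deterministic algorithm on $\R^n$ that makes at most $Q$ calls, at most $c\,d\,M$ of which are derivative calls. Then there is a problem satisfying \textbf{(A1)--(A3)} with these constants on which its output is not $1$-critical.
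\end{theorem}
\begin{proof}
Put $c=c_1/24$. By \eqref{K}, we have $\tau(L)\ge M$, and one of the six terms in the second entry of the minimum is at least $M/6$.
\\[2mm]
\textbf{Case I:} $\tau(L)/d\ge M/6$.
\\[1mm]
Take $\Lambda=L$, $q=1$ and $N=\lfloor c_1dM/6\rfloor$. Then $N\le c_1\tau(L)$ and $qN\ge c_1dM/12>cdM$, so Lemma~\ref{lem:hard} applies. The components are equal, so every pair is admissible.
\\[2mm]
\textbf{Case II:} one of the other five terms is at least $M/6$.
\\[1mm]
Take $q=\lfloor d/2\rfloor+1$ and $N=\lfloor c_1M/6\rfloor$. Then $qN>c_1dM/24=cdM$ and $2\le2N\le M/6$. Put
\[
\Lambda'=\max\Big\{\delta,\ \frac\Gamma{\sqrt{\min\{2N,d\}}}\Big\},\qquad\Lambda=\min\{L,\Lambda'\}.
\]
We claim that $\tau(\Lambda')\ge M/6$. This is clear if the large term is $\tau(\delta)$. It is also clear if the large term is $\tau_g(\Gamma)/d^{1/(2p)}=\tau_g(\Gamma/\sqrt d)$ or $\tau_H(\Gamma)/d=\tau_H(\Gamma/\sqrt d)$. In the two remaining cases, the inequality $2N\le M/6$ gives, respectively,
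\[
\tau_g\Big(\frac\Gamma{\sqrt{2N}}\Big)\ge\frac{(M/6)^{(2p+1)/(2p)}}{(M/6)^{1/(2p)}}=\frac M6,\qquad\quad
\tau_H\Big(\frac\Gamma{\sqrt{2N}}\Big)\ge\frac{(M/6)^2}{M/6}=\frac M6.
\]
Therefore $\tau(\Lambda)\ge M/6$, so $N\le c_1\tau(\Lambda)$ and Lemma~\ref{lem:hard} applies.

The resulting problem has $[f]_p\le\Lambda\le L$, and its components span a space of dimension $\mu\le\min\{2N,d\}$. Either $\Lambda\le\delta$ or $\sqrt\mu\,\Lambda\le\Gamma$. In both cases $(\Gamma,\delta)$ is admissible by Lemma~\ref{lem:adm}.
\end{proof}

The total number $Q$ of calls is arbitrary and affects only the dimension. Suppose that $K(1)\ge1/c$ and $N_0=\cO(K(1))$. The second condition holds, for example, if $\omega(\Delta_{\max})=F$. By Theorems~\ref{thm:main} and~\ref{thm:lower}, the dimension-free deterministic complexity then lies between constant multiples of $d\,K(1)$ and $d\,K(J^5)$. When $\varepsilon_H=\infty$ these quantities coincide, so Algorithm~1 is optimal for first-order points, for both $p=1$ and $p=2$. In general they differ by at most the factor $J^5=\cO(\log^5d)$, which affects only the two terms containing $\tau_H(\Gamma)$.

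\section{Illustrative Examples}\label{sec:5}

We now exhibit problems for which $\Gamma$ does not grow with $d$. The set $X$ is taken to be bounded, which is possible whenever the sublevel set is bounded, as is assumed in \cite{GG}. For $\varphi\in C^{p+1}(\R^n)$, we use the identity
\begin{equation}\label{dual}
[\varphi]_p=\sup\big\{|D^{p+1}\varphi(x)[u_0,\dots,u_p]|:x\in X,\ \|u_0\|=\dots=\|u_p\|=1\big\}.
\end{equation}
In both examples, \eqref{adm} is proved for all $w\in\R^d$. Taking $w=\one/d$ then shows that $[f]_p\le\Gamma+\delta$. Adding a common regularizer to all components may change $L$, but it does not affect admissibility.

The first example covers any sufficiently smooth model and loss, such as a neural network with smooth activations and squared error.

\begin{proposition}\label{prop:smooth}
Let $X$ be bounded and $\Xi\subset\R^\nu$ be compact. Let $\ell\in C^{p+1+\alpha}(\R^n\times\R^\nu)$ for an integer $\alpha>\nu/2$. There is a constant $\Gamma$, depending only on $\ell$, $X$ and $\Xi$, such that $(\Gamma,0)$ is admissible for the components $f_i=\ell(\cdot,\xi_i)$, for every $d$ and all $\xi_1,\dots,\xi_d\in\Xi$.
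\end{proposition}
\begin{proof}
The Sobolev space $H=H^\alpha(\R^\nu)$ embeds continuously in the bounded continuous functions. Hence there are $\kappa_\xi\in H$, with $\|\kappa_\xi\|\le C_1$ for all $\xi$, such that $g(\xi)=\langle g,\kappa_\xi\rangle$ for all $g\in H$.

Let $\psi$ be smooth, compactly supported and equal to $1$ on $\Xi$. For $x\in X$ and unit vectors $u_0,\dots,u_p$, consider
\[
g(\xi)=\psi(\xi)\,D_x^{p+1}\ell(x,\xi)[u_0,\dots,u_p].
\]
By compactness, all these functions have norm at most some $C_2$ in $H$. Therefore
\[
\Big|\sum_iw_iD^{p+1}f_i(x)[u_0,\dots,u_p]\Big|=\Big|\Big\langle g,\sum_iw_i\kappa_{\xi_i}\Big\rangle\Big|\le C_2\Big\|\sum_iw_i\kappa_{\xi_i}\Big\|.
\]
By \eqref{dual}, we may take $v_i=C_2\kappa_{\xi_i}$ and $\Gamma=C_1C_2$.
\end{proof}

This constant may grow with the dimensions. For linear predictors it can be made dimension-free by the tensor-power embedding familiar from kernel methods (see, e.g., \cite{SSS}).

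\begin{proposition}\label{prop:glm}
Let $X\subset\{x:\|x\|\le R\}$ and $f_i(x)=\phi_i(\langle a_i,x\rangle)$, where $\|a_i\|\le1$ and $\phi_i\in C^{p+1}(\R)$. Suppose that
\[
\Big|\phi_i^{(p+1)}(t)-\sum_{l\ge0}c_{il}t^l\Big|\le\delta\quad\text{for }|t|\le R,\qquad|c_{il}|\le c_l,\qquad\Gamma:=\sum_{l\ge0}c_lR^l<\infty.
\]
Then $(\Gamma,\delta)$ is admissible.
\end{proposition}
\begin{proof}
Discard the indices $l$ with $c_l=0$, and put $A_l=\sum_iw_ic_{il}\,a_i^{\otimes(l+p+1)}$. Tensors carry the Hilbert--Schmidt norm. We have
\[
D^{p+1}f_i(x)[u_0,\dots,u_p]=\phi_i^{(p+1)}(\langle a_i,x\rangle)\langle a_i,u_0\rangle\cdots\langle a_i,u_p\rangle.
\]
Hence $\sum_iw_iD^{p+1}f_i(x)[u_0,\dots,u_p]$ differs by at most $\delta\|w\|_1$ from $\sum_l\langle A_l,x^{\otimes l}\otimes u_0\otimes\dots\otimes u_p\rangle$. By the Cauchy--Schwarz inequality, the absolute value of the last sum is at most
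\[
\sum_lR^l\|A_l\|\le\Big(\Gamma\sum_l\frac{R^l}{c_l}\|A_l\|^2\Big)^{1/2}=\Big\|\sum_iw_iv_i\Big\|,\qquad v_i:=\bigoplus_l\Big(\frac{\Gamma R^l}{c_l}\Big)^{1/2}c_{il}\,a_i^{\otimes(l+p+1)}.
\]
Finally, $\|v_i\|^2\le\Gamma\sum_lc_lR^l=\Gamma^2$.
\end{proof}

For phase retrieval, $\phi_i(t)=(t^2-\beta_i)^2/4$ and $\phi_i'''(t)=6t$. With $p=2$, the pair $(6R,0)$ is admissible. Here $\Gamma$ equals the usual bound on the Lipschitz constant of the component Hessians, and \eqref{intro2} holds uniformly in $n$, $d$ and the data. For $\phi_i(t)=\cos(t-\beta_i)$, the pair $(e^R,0)$ is admissible for both values of $p$.

If all the $\phi_i$ equal one function $\phi\in C^{p+1}(\R)$, the Weierstrass approximation theorem provides, for each $\delta>0$, an admissible pair $(\Gamma,\delta)$ with $\Gamma$ depending only on $\phi$, $R$ and $\delta$. Fix $\phi$, $R$, $F$ and $\Delta_{\max}$, and let $\varepsilon_H=\infty$. Theorem~\ref{thm:main} then gives $T=o(\varepsilon_g^{-(p+1)/p})$ as $\varepsilon_g\to0$ and $d\to\infty$, uniformly in $n$ and in the data.

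\section{Conclusion}\label{sec:6}

Deterministic subsampling can reduce the worst-case cost of finding first- and second-order critical points by polynomial factors. The reduction is obtained with a fixed cyclic list of expander samples, and its size is governed by the pair $(\Gamma,\delta)$, which the method does not need to know. For first-order points, the upper and lower bounds agree up to an absolute constant. For second-order points, a factor of at most $\cO(\log^5d)$ remains in two terms, and we do not know whether it can be removed.

The results concern oracle calls. Each iteration also solves up to $d$ regularized subproblems. The numerical constants are large and were chosen to keep the proofs short, and the method has not been tested numerically.

\begin{thebibliography}{99}
\small

\bibitem{ACD} Y.~Arjevani, Y.~Carmon, J.~C.~Duchi, D.~J.~Foster, A.~Sekhari, K.~Sridharan. Second-order information in non-convex stochastic optimization: power and limitations. \emph{COLT}, 2020.

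\bibitem{BSV} A.~S.~Bandeira, K.~Scheinberg, L.~N.~Vicente. Convergence of trust-region methods based on probabilistic models. \emph{SIAM J. Optim.} 24, 2014.

\bibitem{CGRV} H.~Calandra, S.~Gratton, E.~Riccietti, X.~Vasseur. On high-order multilevel optimization strategies. arXiv:1904.04692.

\bibitem{CDHS} Y.~Carmon, J.~C.~Duchi, O.~Hinder, A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.} 184, 2020.

\bibitem{CGT} C.~Cartis, N.~I.~M.~Gould, Ph.~L.~Toint. Complexity bounds for second-order optimality in unconstrained optimization. \emph{J. Complexity} 28, 2012.

\bibitem{CS} C.~Cartis, K.~Scheinberg. Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. \emph{Math. Program.} 169, 2018.

\bibitem{CDJ} E.~M.~Chayti, N.~Doikov, M.~Jaggi. Unified convergence theory of stochastic and variance-reduced cubic Newton methods. arXiv:2302.11962.

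\bibitem{CWS} Y.~Chen, M.~Welling, A.~Smola. Super-samples from kernel herding. \emph{UAI}, 2010.

\bibitem{Cohen} M.~B.~Cohen. Ramanujan graphs in polynomial time. \emph{FOCS}, 2016.

\bibitem{CRS} F.~E.~Curtis, D.~P.~Robinson, M.~Samadi. A trust region algorithm with a worst-case iteration complexity of $\cO(\epsilon^{-3/2})$ for nonconvex optimization. \emph{Math. Program.} 162, 2017.

\bibitem{EKZ} N.~Emmenegger, R.~Kyng, A.~N.~Zehmakan. On the oracle complexity of higher-order smooth non-convex finite-sum optimization. \emph{AISTATS}, 2022. arXiv:2103.05138.

\bibitem{SPIDER} C.~Fang, C.~J.~Li, Z.~Lin, T.~Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.

\bibitem{GG} M.~L.~N.~Gon\c calves, G.~N.~Grapiglia. Sub-sampled trust-region methods with deterministic worst-case complexity guarantees. arXiv:2507.17556, 2025.

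\bibitem{GST} S.~Gratton, A.~Sartenaer, Ph.~L.~Toint. Recursive trust-region methods for multiscale nonlinear optimization. \emph{SIAM J. Optim.} 19, 2008.

\bibitem{HLW} S.~Hoory, N.~Linial, A.~Wigderson. Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.} 43, 2006.

\bibitem{JMS} A.~Jadbabaie, A.~Makur, D.~Shah. Gradient-based empirical risk minimization using local polynomial regression. arXiv:2011.02522.

\bibitem{John} F.~John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R.~Courant}, Interscience, 1948.

\bibitem{MSS} A.~W.~Marcus, D.~A.~Spielman, N.~Srivastava. Interlacing families IV: bipartite Ramanujan graphs of all sizes. \emph{SIAM J. Comput.} 47, 2018. Theorem numbering as in arXiv:1505.08010.

\bibitem{MPR} F.~Marini, M.~Porcelli, E.~Riccietti. A multilevel stochastic regularized first-order method with application to finite sum minimization. arXiv:2412.11630.

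\bibitem{MBL} B.~Mirzasoleiman, J.~Bilmes, J.~Leskovec. Coresets for data-efficient training of machine learning models. arXiv:1906.01827.

\bibitem{NP} Yu.~Nesterov, B.~T.~Polyak. Cubic regularization of Newton method and its global performance. \emph{Math. Program.} 108, 2006.

\bibitem{PTJ} Y.~Peng, Z.~Tang, W.~Jia. Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

\bibitem{RTTD} N.~Raviv, I.~Tamo, R.~Tandon, A.~G.~Dimakis. Gradient coding from cyclic MDS codes and expander graphs. \emph{IEEE Trans. Inform. Theory} 66, 2020.

\bibitem{SSS} S.~Shalev-Shwartz, O.~Shamir, K.~Sridharan. Learning kernel-based halfspaces with the 0-1 loss. \emph{SIAM J. Comput.} 40, 2011.

\bibitem{SSZ} O.~Shamir, N.~Srebro, T.~Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. \emph{ICML}, 2014.

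\bibitem{WS} B.~Woodworth, N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.

\bibitem{Wu} W.~Wu, H.~Zhang, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, Z.~Lin. Matching upper and lower bounds for higher-order nonconvex finite-sum optimization. arXiv:2609.28202, 2026.

\bibitem{ZG} D.~Zhou, Q.~Gu. Dimension-free complexity bounds for high-order nonconvex finite-sum optimization. \emph{ICML}, 2022.

\bibitem{ZXG} D.~Zhou, P.~Xu, Q.~Gu. Stochastic nested variance reduction for nonconvex optimization. \emph{J. Mach. Learn. Res.} 21, 2020.

\end{thebibliography}

\end{document}
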